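# A SHORT PROOF OF THE KIM–BOYD MINIMAX THEOREM FOR A FRACTIONAL FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Boyd showed that a saddle point of $x^Ta/\sqrt{x^TBx}$ can be read off from any solution of one convex problem. In their theorem, $x$ ranges over a closed convex cone with the origin removed, $(a,B)$ ranges over a nonempty compact convex set with $B$ positive definite, and some admissible $x$ makes $x^Ta$ positive for every admissible $a$. We give a short, self-contained proof under the same assumptions. Its main step is to write one feasible point as a convex combination in two ways. It uses no matrix derivatives, auxiliary optimization problems, or general minimax theorem.

**Key words.** minimax theorem, saddle point, convex optimization, robust optimization

**AMS subject classifications.** 90C25, 90C47

## 1. Introduction.

The subject of this note is the ratio

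$$f(x,a,B)=\frac{x^Ta}{\sqrt{x^TBx}},\tag{1}$$

defined for nonzero $x\in\mathbb{R}^n$, $a\in\mathbb{R}^n$, and $B$ in the set $\mathbb{S}^n_{++}$ of symmetric positive definite matrices. If a random vector has mean $a$ and covariance $B$, then $f$ is the mean of its inner product with $x$, measured in standard deviations.

**The game.** One player selects $x\in\mathcal{X}\subseteq\mathbb{R}^n\backslash\{0\}$ and wants $f$ large. The other selects $(a,B)\in\mathcal{U}\subseteq\mathbb{R}^n\times\mathbb{S}^n_{++}$ and wants $f$ small. Their problems are, respectively,

$$\text{maximize}\quad\inf_{(a,B)\in\mathcal{U}}f(x,a,B)\qquad\text{subject to}\quad x\in\mathcal{X}\tag{2}$$

and

$$\text{minimize}\quad\sup_{x\in\mathcal{X}}f(x,a,B)\qquad\text{subject to}\quad(a,B)\in\mathcal{U}.\tag{3}$$

Robust Fisher discriminant analysis, robust matched filtering, and worst-case Sharpe ratio maximization all lead to this game [3].

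**The minimax theorem.** Write $g(c,B)=c^TB^{-1}c$, and let $\mathcal{X}^*=\{\lambda\mid\lambda^Tx\ge0\ \forall x\in\mathcal{X}\}$ be the dual cone, which is always closed and convex. Kim and Boyd reduce the game to the problem

$$\begin{array}{ll}\text{minimize}&g(a+\lambda,B)\\ \text{subject to}&(a,B)\in\mathcal{U},\quad\lambda\in\mathcal{X}^*.\end{array}\tag{4}$$

THEOREM 1 (Kim and Boyd [3, Theorem 1]). *Let $\mathcal{X}\subseteq\mathbb{R}^n\backslash\{0\}$ be a cone such that $\mathcal{X}\cup\{0\}$ is closed and convex. Let $\mathcal{U}\subseteq\mathbb{R}^n\times\mathbb{S}^n_{++}$ be nonempty, convex, and compact. Assume that*

$$\text{some }\bar x\in\mathcal{X}\text{ satisfies }\bar x^Ta>0\text{ for every }(a,B)\in\mathcal{U}.\tag{5}$$

*Then* (4) *has a solution. For every solution $(a^\star,B^\star,\lambda^\star)$, the vector $x^\star=B^{\star-1}(a^\star+\lambda^\star)$ belongs to $\mathcal{X}$, and*

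$$f(x,a^\star,B^\star)\le f(x^\star,a^\star,B^\star)\le f(x^\star,a,B)\qquad\forall x\in\mathcal{X}\quad\forall(a,B)\in\mathcal{U}.\tag{6}$$

*The middle term equals $\gamma$, the square root of the optimal value of* (4).

Our contribution is the proof, which is in section A.1. Besides the Cauchy–Schwarz inequality and attainment of minima on compact sets, it uses two textbook facts [1]:

- (F1) The function $g$ is convex on $\mathbb{R}^n\times\mathbb{S}^n_{++}$.
- (F2) For $\mathcal{X}$ as in Theorem 1, if $y^T\lambda\ge0$ for all $\lambda\in\mathcal{X}^*$, then $y\in\mathcal{X}\cup\{0\}$.

The original proof uses both as well. We verify them in section A.2, so no step rests on a citation.

**Consequences.** The two propositions that accompany the theorem in [3] follow from it and its proof in a few lines (section A.3).

PROPOSITION 1 ([3, Proposition 1]). *Assume the hypotheses of Theorem* 1, *except that $\mathcal{U}$ need not be convex. Then* (4) *has a solution, and every solution has $a^\star+\lambda^\star\ne0$. The optimal value of* (3) *is the square root of that of* (4). *A pair $(a,B)$ solves* (3) *if and only if $(a,B,\lambda)$ solves* (4) *for some $\lambda$.*

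PROPOSITION 2 ([3, Proposition 2]). *Under the hypotheses of Theorem* 1, *the solutions of* (2) *are exactly the positive multiples of $x^\star$.*

**Outline.** Section 2 describes the picture behind the proof, section 3 compares the proof with earlier ones, and section 4 concludes. The proofs are collected in the appendix, which can be read directly after this introduction.

## 2. A geometric interpretation.

**2.1. A union of ellipsoids.** Assume the hypotheses of Theorem 1. Problem (4) asks for the minimum of $g$ over the convex set

$$\mathcal{V}=\{(a+\lambda,B)\mid(a,B)\in\mathcal{U},\ \lambda\in\mathcal{X}^*\}.$$

The minimum is $\gamma^2$, attained at $(c^\star,B^\star)$ with $c^\star=a^\star+\lambda^\star$. To each $(c,B)\in\mathcal{V}$ attach the open ellipsoid

$$\mathcal{E}(c,B)=\{z\mid g(c-z,B)<\gamma^2\}.$$

The union of these ellipsoids is convex, because $g$ and $\mathcal{V}$ are convex. It misses the origin, because $g\ge\gamma^2$ on $\mathcal{V}$. The origin lies on the boundary of $\mathcal{E}(c^\star,B^\star)$, where the inward normal is $x^\star$.

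**2.2. The tangent hyperplane.** Suppose the union contained a point $z$ with $x^{\star T}z<0$. For small $t>0$ the point $-tz$ lies in $\mathcal{E}(c^\star,B^\star)$. By convexity the union would then contain the origin, which it does not. So every ellipsoid lies in the half-space $x^{\star T}z\ge0$.

The infimum of $x^{\star T}z$ over $\mathcal{E}(c,B)$ is $x^{\star T}c-\gamma\sqrt{x^{\star T}Bx^\star}$. Hence $f(x^\star,c,B)\ge\gamma$ throughout $\mathcal{V}$, which is the substance of the theorem. Inequality (8) below is this argument written as one formula.

Ellipsoids are a familiar tool in this subject. The tangency picture for a single pair $(a,B)$ and unconstrained $x$ is in [3, section 2.1], and a picture with two touching ellipsoids is in [5]. In [2], worst-case value-at-risk is expressed as the largest loss over a family of ellipsoids indexed by a convex set of moments. Here we use convexity of the union to turn the tangency picture into a proof.

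## 3. Comparison with earlier proofs.

**3.1. The proof of Kim and Boyd.** The argument in [3, section A.2], which has a precursor for unconstrained $x$ in [4], obtains $f(x^\star,c,B)\ge\gamma$ in five steps:

1. Differentiate $g$ in $c$ and $B$ to get the optimality condition for (4).
2. Introduce two further problems, minimizing $f(x^\star,\cdot,\cdot)$ and its square over $\mathcal{V}$.
3. Prove that the second of these is convex.
4. Prove that the two are equivalent, by a positivity argument.
5. Differentiate the squared ratio in $c$ and $B$, and match its optimality condition with the one from step 1.

Inequality (8) replaces all five steps. The separate proof of $x^{\star T}\lambda^\star=0$ is not needed either. Proposition 1, which has its own duality argument in [3], becomes a corollary. We retain from [3] the set $\mathcal{V}$, the use of (F2) to place $x^\star$ in $\mathcal{X}$, and the use of Cauchy–Schwarz for the left half of (6).

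**3.2. Other routes.** The passage from a least-favorable model to a saddle point goes back at least to work on robust matched filters [7, 9]. The first-order condition of step 1 is also used in [6, Lemma 3.2], for a related saddle-point property with special uncertainty sets and no cone constraint.

That condition can be rearranged as $2x^{\star T}c\ge\gamma^2+x^{\star T}Bx^\star$, so the arithmetic–geometric mean inequality could replace steps 2–5. Even this shortened proof must first find the variation of $c^TB^{-1}c$ as $B$ changes. In (8), the only expansion is that of a quadratic form with a fixed matrix.

Sion's theorem [8] gives equality of the values of (2) and (3) when $x^Ta\ge0$ for all admissible $x$ and $a$, as noted in [3]. It can also be applied to $2x^Ta-x^TBx$, without that restriction. In both cases the main work is done inside the cited theorem, and the link to (4) and the formula for $x^\star$ remain to be proved.

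## 4. Conclusions.

Theorem 1 comes down to an elementary fact: a convex set that contains an open ellipsoid, but omits one of its boundary points, lies on one side of the tangent hyperplane at that point. The proof also separates the roles of the hypotheses. Compactness of $\mathcal{U}$ is used only to show that (4) has a solution, assumption (5) only to show that $x^\star\ne0$, and the closed convex cone structure of $\mathcal{X}\cup\{0\}$ only to show that $x^\star\in\mathcal{X}$.

## Appendix A. Proofs.

### A.1. Proof of Theorem 1.

Since $\mathcal{U}$ is compact, $a$ is bounded and $B\preceq\beta I$ on $\mathcal{U}$ for some $\beta>0$. Then $g(a+\lambda,B)\ge\|a+\lambda\|^2/\beta$. The continuous objective of (4) therefore has compact sublevel sets in the nonempty feasible set, so (4) has a solution.

Take any solution, and put $c^\star=a^\star+\lambda^\star=B^\star x^\star$, so that

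$$\gamma^2=g(c^\star,B^\star)=x^{\star T}c^\star=x^{\star T}B^\star x^\star.$$

By (5), $\bar x^Tc^\star\ge\bar x^Ta^\star>0$. Hence $x^\star\ne0$ and $\gamma>0$.

**The main inequality.** The pair $(c^\star,B^\star)$ minimizes $g$ over the convex set $\mathcal{V}=\{(a+\lambda,B)\mid(a,B)\in\mathcal{U},\ \lambda\in\mathcal{X}^*\}$. We claim that

$$x^{\star T}c\ge\gamma\sqrt{x^{\star T}Bx^\star}\qquad\forall(c,B)\in\mathcal{V}.\tag{7}$$

Fix $(c,B)\in\mathcal{V}$ and set

$$z=c-\frac{\gamma Bx^\star}{\sqrt{x^{\star T}Bx^\star}}.$$

Then $g(c-z,B)=\gamma^2$, and (7) says that $x^{\star T}z\ge0$. For $t>0$, consider the point

$$\frac{(c^\star,B^\star)+t\,(c,B)}{1+t}=\frac{(c^\star+tz,B^\star)+t\,(c-z,B)}{1+t}.$$

The left side shows that this point is in $\mathcal{V}$, so $g$ is at least $\gamma^2$ there. Applying (F1) to the right side gives

$$(1+t)\gamma^2\le g(c^\star+tz,B^\star)+t\,g(c-z,B)=(1+t)\gamma^2+2t\,x^{\star T}z+t^2g(z,B^\star).\tag{8}$$

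Thus $2x^{\star T}z+t\,g(z,B^\star)\ge0$ for every $t>0$. Hence $x^{\star T}z\ge0$, which proves (7).

**Feasibility of $x^\star$.** For $\lambda\in\mathcal{X}^*$ we have $(c^\star+\lambda,B^\star)\in\mathcal{V}$. At this point (7) reads $\gamma^2+x^{\star T}\lambda\ge\gamma^2$. Since $x^\star\neq0$, (F2) gives $x^\star\in\mathcal{X}$.

**The saddle point.** For $x\in\mathcal{X}$ we have $x^T\lambda^\star\ge0$, so the Cauchy–Schwarz inequality gives

$$x^Ta^\star\le x^Tc^\star=x^TB^\star x^\star\le\gamma\sqrt{x^TB^\star x}.\tag{9}$$

Since $\mathcal{U}\subseteq\mathcal{V}$, inequalities (9) and (7) yield

$$f(x,a^\star,B^\star)\le\gamma\le f(x^\star,a,B)\qquad\forall x\in\mathcal{X}\quad\forall(a,B)\in\mathcal{U}.$$

Taking $x=x^\star$ and $(a,B)=(a^\star,B^\star)$ shows that $\gamma=f(x^\star,a^\star,B^\star)$, and (6) follows. ∎

### A.2. Proofs of (F1) and (F2).

Both arguments are standard. Completing the square gives $g(c,B)=\max_y\,(2y^Tc-y^TBy)$. This is a maximum of linear functions of $(c,B)$, which proves (F1).

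For (F2), let $p$ be a point of $\mathcal{X}\cup\{0\}$ nearest to $y$, and put $\lambda=p-y$. For $x\in\mathcal{X}$ and $t>0$, the point $p+tx$ is in $\mathcal{X}\cup\{0\}$, so $\|\lambda+tx\|^2\ge\|\lambda\|^2$. Expanding and taking $t$ small gives $\lambda^Tx\ge0$, so $\lambda\in\mathcal{X}^*$. The same comparison with $p+tp$, $|t|<1$, gives $\lambda^Tp=0$. Therefore $0\le y^T\lambda=-\|\lambda\|^2$, and $y=p$. ∎

### A.3. Proofs of Propositions 1 and 2.

In section A.1, the existence of a solution and the fact that $c^\star\ne0$ were proved without using convexity of $\mathcal{U}$. For each $(a,B)\in\mathcal{U}$, Theorem 1 applies to the singleton $\{(a,B)\}$ and gives

$$\sup_{x\in\mathcal{X}}f(x,a,B)=\min_{\lambda\in\mathcal{X}^*}g(a+\lambda,B)^{1/2},$$

with the minimum attained. Minimizing both sides over $\mathcal{U}$ proves Proposition 1.

For Proposition 2, (6) shows that the optimal value of (2) is $\gamma$ and that $x^\star$ attains it. So do the positive multiples of $x^\star$, since $f$ is unchanged by positive scaling of $x$. Conversely, any solution $x$ has $f(x,a^\star,B^\star)\ge\gamma$, so equality holds throughout (9). The equality case of Cauchy–Schwarz gives $x=\alpha x^\star$ with $\alpha>0$. ∎
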